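\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\KL}{KL}
\renewcommand{\paragraph}[1]{\smallskip\noindent\textbf{#1.} }

\title{Sharp asymptotics for Gaussian minima and optimal excitation\\
of switched regressions with many modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

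\begin{abstract}
This paper studies experiment design for the least sum-of-minimums (LSM)
estimator of a switched system with $s$ modes and exogenous regressors. The
problem reduces to a question of Litvak: how small can $\E\min_{j\le s}|g_j|^p$
be for jointly Gaussian standard variables $g_j$? We answer it asymptotically.
For every $p>0$, as $s\to\infty$, the minimum over all correlation matrices, of
any rank, is equivalent to the value given by $s$ equally spaced directions in a
plane. For $p=2$ it is equivalent to $\pi^2/(6s^2)$. This proves to leading order
the conjecture on moments that Kunisky proposed in place of Litvak's. We deduce
the asymptotically optimal informativity of an experiment of bounded power, for
the absolute and the quadratic loss. Isotropic random excitation attains it when
the switching is independent of the input and the record is long enough. The
conjecture for a fixed $s$ is not settled here.
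\end{abstract}

\section{Introduction}

Identifying a switched system means recovering several parameter vectors from
samples whose active mode is not recorded. A standard criterion charges each
sample with the smallest of its prediction errors and adds up the charges
\cite{Lauer19}. Its minimizers are the least sum-of-minimums (LSM) estimates.

Conditions under which noise-free data determine the parameters can be found in
\cite{Vidal08,Mu21}. Bako \cite{Bako20} bounded the error of the absolute loss
LSM estimator in terms of informativity measures of the data. He ended with three
proposals: to design experiments by optimizing such measures, to treat the
quadratic loss, and to find ways of evaluating the measures. We take these up for
systems whose regressors are chosen by the experimenter, such as static and finite
impulse response (FIR) systems. We isolate the measure that gives the best constant
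in the error bound, and we compute its optimal value when the number $s$ of modes
is large.

By symmetry, isotropic excitation is optimal. The difficulty is to find how
informative it is, that is, how well $s$ wrong modes can imitate a true one.
This amounts to minimizing
\[
\E\min_{1\le j\le s}|g_j|^p
\]
over all centered Gaussian vectors with unit variances. Litvak \cite{Litvak18}
conjectured that the minimizing correlation matrix is that of a regular simplex.
Kunisky \cite{Kunisky26} disproved this and conjectured that, for all $s$ and
$p>0$, a minimizer is
\begin{equation}\label{eq:cos}
\Sigma^{\cos}_{jl}=\cos\big(\pi(j-l)/s\big).
\end{equation}
He showed that this would follow from a conjectural volumetric form of the zone
theorem of Jiang and Polyanskii \cite{JP17}; see \cite{OM21} for another proof of
that theorem. The general lower bound of Gordon, Litvak, Sch\"utt and Werner
\cite{GLSW06} has the right order $s^{-p}$. For large $s$ it falls short of the
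conjectured value by the factor $\pi^{p/2}\Gamma(1+p/2)$.

Our main result, Theorem \ref{thm:minima}, closes this gap. For every $p>0$,
\begin{equation}\label{eq:Cp}
\lim_{s\to\infty}s^p\min_{\Sigma}\E\min_{j\le s}|g_j|^p
=C_p:=\Big(\frac{\pi}{2}\Big)^p\,\frac{2^{p/2}\,\Gamma(1+p/2)}{p+1},
\end{equation}
with no restriction on the rank of the correlation matrix $\Sigma$, and
$\Sigma^{\cos}$ attains the limit. We know of no earlier determination of this
limit for any $p$. Theorem \ref{thm:design} gives the consequence for experiment
design. For example, with the quadratic loss and regressors of unit mean power in
$\R^n$, the optimal informativity is $(1+o(1))\,\pi/(s\sqrt{6n})$ as $s\to\infty$,
uniformly in $n\ge2$. The argument uses compactness and provides no rate of
convergence.

The proof estimates the Gaussian measure left uncovered by many thin slabs through
the origin. It borrows several ideas. The local step combines the sign-flipping
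argument of Bang \cite{Bang51} with a contact set argument in the style of
Alexandrov, Bakelman and Pucci. The global step uses an identity whose first term
is the Cauchy law of Pillai and Meng \cite{PM16}. As we recall them, recent work on
partial plank coverings also uses Bang's argument to estimate volumes, and the work
of Mart\'inez and Ortega-Moreno on polarization also relies on identities for the
logarithmic gradient of a product of linear forms. What is new here is the
functional $\cB$ of Section \ref{sec:slabs} and the inequalities by which it joins
the two steps with no loss on planar configurations.

\paragraph{Outline}
Section \ref{sec:problem} formulates the design problem and reduces it to Gaussian
minima. Section \ref{sec:slabs} treats thin slabs in a fixed dimension. Section
\ref{sec:main} removes the dependence on the dimension and derives the main
theorems. Section \ref{sec:conclusion} concludes, and the appendix contains the
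deferred proofs.

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $\ell_p$ norm,
$S^{d-1}$ for the unit sphere of $\R^d$, and $a_+=\max(a,0)$. Transposition never
includes conjugation. The symbols $G$ and $\xi$ denote independent standard
Gaussian vectors. A variable $\chi_d$ has the law of the norm of a standard
Gaussian vector in $\R^d$, and $\chi$ has the law of $\chi_3$. These variables are
independent of each other and of everything else. Throughout, $c=\sqrt{2/\pi}$, so
that $\chi_1$ and $\chi$ have densities $ce^{-r^2/2}$ and $cr^2e^{-r^2/2}$ on
$r>0$. For a symmetric matrix $H$, $\det_+H$ equals $\det H$ if $H\succ0$ and $0$
otherwise. Relative entropy is denoted by $\KL$.

\section{The experiment design problem}\label{sec:problem}

\subsection{The system and the estimator}
Let $s\ge2$ and $n\ge2$. The data obey
\begin{equation}\label{eq:system}
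y_t=x_t^\top a^\circ_{\sigma(t)}+v_t,\qquad t=1,\dots,N,
\end{equation}
where $a^\circ_1,\dots,a^\circ_s\in\R^n$ are distinct, the switching signal
$\sigma$ is unknown, and the noise $v$ is arbitrary. The regressors $x_t$ are
exogenous: they do not depend on the outputs. Put $I_i=\{t:\sigma(t)=i\}$ and
assume that $N_i=|I_i|\ge1$ for each $i$. For $p\ge1$, an LSM estimate is a
minimizer $\hat A$ of
\[
\cJ_p(A)=\Big(\sum_{t=1}^N\min_{j\le s}|y_t-x_t^\top a_j|^p\Big)^{1/p},
\qquad A=[a_1\ \cdots\ a_s].
\]
The case $p=1$ is the one analyzed in \cite{Bako20}. The error on mode $i$ is
$d_i(A)=\min_j\|a_i^\circ-a_j\|$. If all the $d_i(A)$ are less than half the
smallest distance between true parameters, the nearest columns of $A$ define a
permutation of the modes.

\subsection{An exact informativity measure}

\begin{definition}
The \emph{informativity index} of a finite family of regressors
$X=(x_t)_{t\in I}$ is
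\begin{equation}\label{eq:index}
\gamma_{s,p}(X)=\min_{\eta_1,\dots,\eta_s\in S^{n-1}}
\Big(\frac1{|I|}\sum_{t\in I}\min_{j\le s}|x_t^\top\eta_j|^p\Big)^{1/p}.
\end{equation}
We write $\gamma_i$ for the index of $(x_t)_{t\in I_i}$.
\end{definition}

\begin{prop}\label{prop:error}
Let $p\ge1$. Every $A\in\R^{n\times s}$ satisfies
\begin{equation}\label{eq:error}
\Big(\sum_{i=1}^sN_i\gamma_i^p\,d_i(A)^p\Big)^{1/p}\le\cJ_p(A)+\|v\|_p,
\end{equation}
and the right hand side is at most $2\|v\|_p$ when $A$ is an LSM estimate.
Conversely, given the regressors, the switching signal and a mode $i$, there are
true parameters, a noise and an LSM estimate $\hat A$ such that
\[
\cJ_p(\hat A)=0,\qquad d_i(\hat A)=1,\qquad\|v\|_p=N_i^{1/p}\gamma_i .
\]
\end{prop}

\begin{proof}
For $t\in I_i$ we have
$\min_j|x_t^\top(a_i^\circ-a_j)|\le\min_j|y_t-x_t^\top a_j|+|v_t|$.
Each vector $a_i^\circ-a_j$ has norm at least $d_i(A)$. So the $p$-th powers of
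the left hand side add up, over $I_i$, to at least $N_i\gamma_i^pd_i(A)^p$.
Minkowski's inequality gives \eqref{eq:error}. Moreover
$\cJ_p(\hat A)\le\cJ_p(A^\circ)\le\|v\|_p$.

For the converse, let $\eta_1,\dots,\eta_s$ attain the minimum that defines
$\gamma_i$. We may take them distinct, since replacing a repeated vector by a new
one cannot increase the sum. Set $a_i^\circ=0$ and $a_j^\circ=\eta_j$ for $j\ne i$.
For $t\in I_i$ let $v_t$ be one of the numbers $x_t^\top\eta_j$ of least modulus,
and let $v_t=0$ otherwise. Then $\hat A=[\eta_1\ \cdots\ \eta_s]$ has the stated
properties.
\end{proof}

Thus $\gamma_i$ cannot be replaced in \eqref{eq:error} by a larger number, and it
determines the worst-case noise gain of the estimator within a factor of two.

Call $X$ \emph{admissible} if $|I|^{-1}\sum_{t\in I}\|x_t\|^p\le1$. Regressors in
the unit ball are admissible for every mode, whatever the switching. The design
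problem is to find, and to approach,
\[
\gamma^\star_{n,s,p}=\sup\{\gamma_{s,p}(X):X\text{ admissible, of any length}\}.
\]

\subsection{Reduction to Gaussian minima}
For an $s\times s$ correlation matrix $\Sigma$, let $m_\Sigma=\min_j|g_j|$, where
$g\sim\mathcal N(0,\Sigma)$.

\begin{lem}\label{lem:reduction}
For $p\ge1$,
\[
(\gamma^\star_{n,s,p})^p\;\E\chi_n^p=\min_{\rank\Sigma\le n}\E m_\Sigma^p .
\]
\end{lem}

\begin{proof}
Let $\theta$ be uniform on $S^{n-1}$ and let $\Sigma$ be the Gram matrix of unit
vectors $\eta_j\in\R^n$. Then
$\E\min_j|\theta^\top\eta_j|^p=\E m_\Sigma^p/\E\chi_n^p$. Apply a common uniformly
random rotation to the $\eta_j$ in \eqref{eq:index} and average. This shows that
$\gamma_{s,p}(X)^p\le\E m_\Sigma^p/\E\chi_n^p$ for every admissible $X$.

Now let the $x_t$ be independent copies of $\theta$. The averages in
\eqref{eq:index} are equicontinuous on the compact set $(S^{n-1})^s$. Almost
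surely they converge uniformly to their expectations, which gives the reverse
inequality.
\end{proof}

The matrix \eqref{eq:cos} has rank two. In polar coordinates, $m_{\Sigma^{\cos}}$
has the law of $\chi_2\sin(\pi U/(2s))$, where $U$ is an independent uniform
variable on $[0,1]$. Hence
\begin{equation}\label{eq:fan}
s^p\,\E m_{\Sigma^{\cos}}^p\le C_p,\qquad
\lim_{s\to\infty}s^p\,\E m_{\Sigma^{\cos}}^p=C_p .
\end{equation}
The duplication formula for the gamma function gives
$\E(\chi\chi_2U)^p=\Gamma(p+1)$ for all $p>0$. So $\chi\chi_2U$ is a standard
exponential variable, and
\begin{equation}\label{eq:fan2}
\lim_{s\to\infty}\Prob(s\chi\,m_{\Sigma^{\cos}}\ge\tau)=e^{-2\tau/\pi},\qquad
C_p\,\E\chi^p=\int_0^\infty p\tau^{p-1}e^{-2\tau/\pi}\,d\tau .
\end{equation}
It remains to show that no other correlation matrix does better in the limit.

\section{Coverage by thin slabs}\label{sec:slabs}

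In this section the dimension $d\ge3$ is fixed. A \emph{slab system} is a finite
family of normals $\eta_j\in S^{d-1}$ and half-widths $\delta_j>0$. Its
\emph{uncovered set} is $\{x:|\eta_j^\top x|\ge\delta_j\text{ for all }j\}$. Its
\emph{width measure} is the measure on $S^{d-1}$ obtained by placing mass
$\delta_j$ at $\eta_j$ for each $j$.

Given any finite positive measure $\omega$ on $S^{d-1}$, define a measure on
$\R^d\times S^{d-1}$ by
\begin{equation}\label{eq:Pi}
\Pi(dx,d\eta)=2\,\mathcal H^{d-1}|_{\eta^\perp}(dx)\,\omega(d\eta),
\end{equation}
where $\mathcal H^{d-1}|_{\eta^\perp}$ is Lebesgue measure on the hyperplane
$\eta^\perp$. Disintegration gives
$\Pi=w_x(d\eta)\,dx+\Pi^{\rm sing}$, where the first marginal of $\Pi^{\rm sing}$
is singular. We call the finite measures $w_x$, defined for almost every $x$, the
\emph{local densities} of $\omega$. Informally, $w_x(d\eta)$ is the total
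thickness per unit length of the slabs with normal in $d\eta$ that pass near $x$.

\subsection{A local bound on the uncovered volume}
For a finite positive measure $w$ on $S^{d-1}$ and a matrix $M\succ0$, put
\[
A_M(w)=\int\frac{M^{1/2}\eta\eta^\top M^{1/2}}{\eta^\top M\eta}\,w(d\eta),
\qquad
\cD(w)=\sup_{M\succ0}{\det}_+\big(I-A_M(w)\big).
\]
By continuity, the supremum may be restricted to a countable dense set of
matrices. In particular $\cD$ is measurable.

\begin{lem}\label{lem:bang}
Consider a sequence of slab systems whose largest half-width tends to $0$ and
whose width measures $\omega_k$ converge weakly to $\omega$. Let $U_k$ be their
uncovered sets, and let $w_x$ be the local densities of $\omega$. Then
\[
\liminf_{k\to\infty}\Prob(G\in U_k)\ge\E\,\cD(w_G).
\]
\end{lem}

\begin{proof}
Pass to a subsequence that attains the lower limit and along which the indicators
of $U_k$ converge weak-$*$ in $L^\infty$ to a function $u\ge0$. It suffices to
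show, for each fixed $M$, that $u(x)\ge\det_+(I-A_M(w_x))$ almost everywhere. Let
\[
\Phi_k(x)=\tfrac12x^\top M^{-1}x-\int\frac{|\eta^\top x|}{\eta^\top M\eta}\,
\omega_k(d\eta),
\]
and define $\Phi$ in the same way from $\omega$. Then $\Phi_k\to\Phi$ locally
uniformly.

Alexandrov's theorem \cite[Sec.~6.4]{EG92} states that a convex function has a
second order expansion almost everywhere, whose Hessian is the density of the
absolutely continuous part of the distributional Hessian. The distributional
Hessian of $|\eta^\top x|$ is $2\eta\eta^\top\mathcal H^{d-1}|_{\eta^\perp}$. So
at almost every $x_0$, the function $\Phi$ has a second order expansion with Hessian
\[
H=M^{-1/2}\big(I-A_M(w_{x_0})\big)M^{-1/2}.
\]
Take such an $x_0$ that is also a Lebesgue point of $u$. We may assume $H\succ0$.

Fix $\theta\in(0,1)$ and let $B$ be the closed ball of radius $r$ about $x_0$. For
$\|z\|\le\theta r$ put $y=\nabla\Phi(x_0)+Hz$. Uniformly in $z$ and in $x\in B$,
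\[
\Phi(x)-y^\top x=\mathrm{const}(z)+\tfrac12(x-x_0-z)^\top H(x-x_0-z)+o(r^2).
\]
Hence, if $r$ is small and then $k$ is large, for all such $z$ any minimizer $x$
of $\Phi_k(x)-y^\top x$ over $B$ lies within distance $(1+\theta)r/2$ of $x_0$.

Let $(\eta_j,\delta_j)$ be the $k$-th system. For a sign vector $\varepsilon$ put
\[
b_\varepsilon=\sum_j\frac{\varepsilon_j\delta_j\eta_j}{\eta_j^\top M\eta_j},
\qquad
q_\varepsilon(x')=\tfrac12x'^\top M^{-1}x'-(y+b_\varepsilon)^\top x' .
\]
Then $\Phi_k(x')-y^\top x'=\min_\varepsilon q_\varepsilon(x')$. Choose
$\varepsilon$ with $\varepsilon_j\eta_j^\top x=|\eta_j^\top x|$ for all $j$. The
point $x$ is an interior minimizer of $q_\varepsilon$ over $B$. So
$x=M(y+b_\varepsilon)$, and the minimum value is $-\frac12x^\top M^{-1}x$.

Reversing the sign $\varepsilon_j$ gives a quadratic with minimizer
$x'=x-2\varepsilon_j\delta_jM\eta_j/(\eta_j^\top M\eta_j)$ and minimum value
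$-\frac12x'^\top M^{-1}x'$. For large $k$ the point $x'$ lies in $B$. Therefore
$x'^\top M^{-1}x'\le x^\top M^{-1}x$, which is the inequality
$|\eta_j^\top x|\ge\delta_j$. Thus $x\in U_k$.

Split $U_k\cap B$ into disjoint pieces according to the sign vector, and translate
each piece by the corresponding $-Mb_\varepsilon$. We have shown that the
translates cover all the points $My$. Hence
$\vol(U_k\cap B)\ge\theta^d\det(MH)\vol(B)$. Let $k\to\infty$, then $r\to0$, then
$\theta\to1$. This gives $u(x_0)\ge\det(MH)=\det(I-A_M(w_{x_0}))$.
\end{proof}

\subsection{A global constraint on the local densities}
We now use the fact that all the slabs pass through the origin. For a finite
positive measure $w$ on $S^{d-1}$, define
\[
h_w(\xi)=\int|\eta^\top\xi|\,w(d\eta),\qquad Z_w=\E e^{-h_w(\xi)} .
\]
Let $\nu_w$ be the probability measure with density $e^{-h_w}/Z_w$ with respect to
the standard Gaussian law. For $\mu\in\R^d$ put
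$\zeta(\xi)=\mu+\ii\nabla h_w(\xi)$, and set
\begin{align*}
\cB(w)&=Z_w\exp\Big(-\frac12\int\|\nabla h_w\|^2\,d\nu_w\Big),\\
\cG(\mu,w)&=\operatorname{Re}\E\Big[e^{\ii\mu^\top\xi-h_w(\xi)}
\Big(1+\frac12\zeta(\xi)^\top\zeta(\xi)\Big)\Big].
\end{align*}
Note that $0<\cB\le1$. Both functionals are continuous under weak convergence of
$w$. Indeed, the convex functions $h_w$ then converge pointwise, so their
gradients converge almost everywhere, and these gradients are bounded by the total
masses.

\begin{lem}\label{lem:GB}
For all $\mu$ and $w$, we have $\cG(\mu,w)\le\cB(w)$.
\end{lem}
\begin{proof}
See Appendix \ref{app:GB}.
\end{proof}

\begin{lem}\label{lem:global}
If $\omega$ has total mass $\tau$ and local densities $w_x$, then
$\E\,\cB(w_G)\ge e^{-2\tau/\pi}$.
\end{lem}

\begin{proof}
By the approximation in Appendix \ref{app:smooth}, we may assume that $\omega$ has
a smooth density. It is then the image under $a\mapsto a/\|a\|$ of a measure
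$\varrho(a)\,da$, where $\varrho\ge0$ is smooth and compactly supported in
$\R^d\setminus\{0\}$. The coarea formula applied to \eqref{eq:Pi} gives
\begin{equation}\label{eq:hx}
h_{w_x}(\xi)=\frac2{\|x\|}\int_{x^\perp}|a^\top\xi|\,\varrho(a)\,
\mathcal H^{d-1}(da).
\end{equation}

\emph{Boundary values.} For $z=x-\ii y$ with $x,y\in\R^d$ linearly independent,
define
\[
F(z)=\frac2\pi\int\frac{a}{a^\top z}\,\varrho(a)\,da .
\]
The integral converges absolutely, because the singularity is of first order along
a subspace of codimension two. Take orthonormal coordinates in which
$x=\|x\|e_1$, and write $a=(a_1,a')$ and $y=(y_1,y')$. Then
\[
a^\top z=(\|x\|-\ii y_1)(a_1-\beta),\qquad
\beta=\frac{\ii\,a'^\top y'}{\|x\|-\ii y_1},
\]
and $\operatorname{Im}\beta$ has the sign of $a'^\top y'$.

Integrate first in $a_1$. For a smooth compactly supported function $k$, the Cauchy
integral $\int k(a_1)(a_1-\beta)^{-1}da_1$ is bounded off the real axis, in terms
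of the support and the $C^1$ norm of $k$. By Plemelj's formula it tends to
$\mathrm{p.v.}\int k(a_1)a_1^{-1}da_1\pm\ii\pi k(0)$ as $\beta\to0$ from the upper
or lower half-plane. Together with \eqref{eq:hx}, this gives
\begin{equation}\label{eq:plemelj}
\|F(x-\ii y)\|\le\frac{K}{\|x\|},\qquad
\lim_{\epsilon\downarrow0}F(x-\ii\epsilon y)=\mu(x)+\ii\nabla h_{w_x}(y).
\end{equation}
Here $K$ depends only on $\varrho$, and the real vector $\mu(x)$ does not depend
on $y$.

\emph{A mean value identity.} Fix linearly independent $x$ and $y$. For
$\operatorname{Im}\vartheta<0$ put
\[
z(\vartheta)=x\cos\vartheta+y\sin\vartheta,\qquad
\alpha(\vartheta)=z'(\vartheta)^\top F(z(\vartheta)),
\]
\[
\Psi(\vartheta)=e^{\ii\alpha(\vartheta)}
\Big(1+\frac12F(z(\vartheta))^\top F(z(\vartheta))\Big).
\]
Write $a^\top z(\vartheta)=r_a\sin(\vartheta-\theta_a)$ with real $r_a$ and
$\theta_a$. This shows that $\Psi$ is holomorphic and $2\pi$-periodic, and that
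\[
\alpha(\vartheta)=\frac2\pi\int\cot(\vartheta-\theta_a)\,\varrho(a)\,da .
\]
In the lower half-plane the cotangent has positive imaginary part, so
$|e^{\ii\alpha}|\le1$. As $\operatorname{Im}\vartheta\to-\infty$, we have
$\alpha\to2\ii\tau/\pi$ and $F(z(\vartheta))\to0$, uniformly in
$\operatorname{Re}\vartheta$. By Cauchy's theorem,
\begin{equation}\label{eq:mean}
\frac1{2\pi}\int_0^{2\pi}\Psi(\theta-\ii\epsilon)\,d\theta=e^{-2\tau/\pi}
\qquad\text{for every }\epsilon>0 .
\end{equation}

\emph{Averaging.} Take $(x,y)=(G,\xi)$. A real shift of $\vartheta$ rotates this
pair and preserves its law. Also
$z(-\ii\epsilon)=G\cosh\epsilon-\ii\xi\sinh\epsilon$, so \eqref{eq:plemelj} gives
$|\Psi(-\ii\epsilon)|\le1+K^2/\|G\|^2$. This bound is integrable since $d\ge3$.
Hence \eqref{eq:mean} yields $\E\Psi(-\ii\epsilon)=e^{-2\tau/\pi}$.

Let $\epsilon\downarrow0$. Use \eqref{eq:plemelj}, the homogeneity of $F$, and
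Euler's identity $\xi^\top\nabla h_w(\xi)=h_w(\xi)$. Dominated convergence gives
\[
\E\,\cG(\mu(G),w_G)=e^{-2\tau/\pi},
\]
and Lemma \ref{lem:GB} completes the proof.
\end{proof}

\subsection{Comparison of the two functionals}
Suppose that $w$ has mass $\lambda$ and is carried by a single axis, as happens for
planar configurations. Then $\cD(w)=(1-\lambda)_+$ and
$\cB(w)=\Prob(\chi_1\ge\lambda)=\E(1-\lambda/\chi)_+$. This is why the variable
$\chi$ appears. For general $w$ the identity becomes an inequality.

\begin{lem}\label{lem:BD}
Every finite positive measure $w$ on $S^{d-1}$ satisfies
$\cB(w)\le\E\,\cD(w/\chi)$.
\end{lem}
\begin{proof}
See Appendix \ref{app:BD}.
\end{proof}

\begin{prop}\label{prop:fixed}
For every $d\ge3$ and $\epsilon>0$ there is $\delta>0$ such that every slab system
in $\R^d$ with $\max_j\delta_j\le\delta$ satisfies
\[
\Prob\big(\chi\,|\eta_j^\top G|\ge\delta_j\text{ for all }j\big)
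\ge\exp\Big(-\frac2\pi\sum_j\delta_j\Big)-\epsilon .
\]
\end{prop}

\begin{proof}
Otherwise there is a sequence of counterexamples whose largest half-width tends to
$0$. Their total half-widths are bounded, because the right hand side must be
positive. So we may assume that their width measures converge weakly to some
$\omega$, of mass $\tau$.

Condition on $\chi$ and apply Lemma \ref{lem:bang} to the half-widths
$\delta_j/\chi$. By Fatou's lemma and Lemmas \ref{lem:BD} and \ref{lem:global},
the lower limit of the probabilities is at least
\[
\E\,\cD(w_G/\chi)\ge\E\,\cB(w_G)\ge e^{-2\tau/\pi}.
\]
This is a contradiction.
\end{proof}

\section{Optimal informativity and error bounds}\label{sec:main}

\subsection{Gaussian minima of arbitrary rank}
Proposition \ref{prop:fixed} allows unequal widths. This lets us treat all ranks
at once by a random projection.

\begin{thm}\label{thm:minima}
Let $\Sigma$ range over all $s\times s$ correlation matrices. For every $\tau>0$
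and every $p>0$,
\begin{align}
\lim_{s\to\infty}\ \inf_\Sigma\ \Prob(s\chi\,m_\Sigma\ge\tau)&=e^{-2\tau/\pi},
\label{eq:tail}\\
\lim_{s\to\infty}\ s^p\min_\Sigma\ \E m_\Sigma^p&=C_p,\label{eq:moment}
\end{align}
where $C_p$ is given by \eqref{eq:Cp}. The matrices $\Sigma^{\cos}$ attain both
limits.
\end{thm}

\begin{proof}
In view of \eqref{eq:fan} and \eqref{eq:fan2}, only the lower bounds need proof.
Denote the infimum in \eqref{eq:tail} by $P_s(\tau)$. Fix $\epsilon>0$ and
$d\ge3$, and take $\delta$ from Proposition \ref{prop:fixed}.

Given $\Sigma$, let $g^{(1)},\dots,g^{(d)}$ be independent
$\mathcal N(0,\Sigma)$ vectors, and put $z_j=(g^{(1)}_j,\dots,g^{(d)}_j)$. Each
$z_j$ is standard Gaussian in $\R^d$, so $\E\|z_j\|^{-2}=1/(d-2)$. Let $G$ be
independent of the $z_j$. Conditioning on $G$ shows that $\min_j|z_j^\top G|$ has
the law of $\chi_d\,m_\Sigma$.

Put $\tau'=(1+\epsilon)\tau\sqrt d$, and consider the random slab system
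\[
\eta_j=\frac{z_j}{\|z_j\|},\qquad\delta_j=\frac{\tau'}{s\|z_j\|}.
\]
It satisfies
\[
\E\sum_j\delta_j\le\frac{\tau'}{\sqrt{d-2}},\qquad
\Prob\big(\max_j\delta_j>\delta\big)\le\frac{\tau'^2}{s\,\delta^2(d-2)} .
\]
Apply Proposition \ref{prop:fixed} conditionally on the $z_j$, and then Jensen's
inequality. We obtain
\[
\Prob(s\chi\chi_d\,m_\Sigma\ge\tau')\ge
\exp\Big(-\frac{2\tau'}{\pi\sqrt{d-2}}\Big)-\epsilon
-\frac{\tau'^2}{s\,\delta^2(d-2)} .
\]
The right hand side does not depend on $\Sigma$. Therefore
\[
\liminf_{s\to\infty}P_s(\tau)\ge
\exp\Big(-\frac{2(1+\epsilon)\tau}{\pi}\sqrt{\frac d{d-2}}\Big)-\epsilon
-\Prob\big(\chi_d>(1+\epsilon)\sqrt d\big).
\]
Letting $d\to\infty$ and then $\epsilon\to0$ proves \eqref{eq:tail}.

Finally, $s^p\,\E\chi^p\,\E m_\Sigma^p\ge\int_0^\infty p\tau^{p-1}P_s(\tau)\,d\tau$
for every $\Sigma$. Fatou's lemma and \eqref{eq:fan2} give \eqref{eq:moment}.
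\end{proof}

\subsection{Optimal experiments for the switched system}

\begin{thm}\label{thm:design}
Fix $p\ge1$.
\begin{enumerate}
\item[(a)] For all $n,s\ge2$,
\[
\gamma^\star_{n,s,p}\le\frac1s\Big(\frac{C_p}{\E\chi_n^p}\Big)^{1/p}.
\]
The ratio of the two sides tends to $1$ as $s\to\infty$, uniformly in $n\ge2$.
\item[(b)] Let $s\to\infty$, with $n\ge2$ and a mode $i$ allowed to depend on $s$.
Let the switching signal be fixed independently of the regressors. Assume one of
the following.
\begin{enumerate}
\item[(i)] The $x_t$ are independent and uniform on $S^{n-1}$, and
$N_i/(ns\log s)\to\infty$.
\item[(ii)] $x_t=(u_t,\dots,u_{t-n+1})^\top$, where $u$ is a Gaussian white noise
scaled so that $\E\|x_t\|^p=1$, and $N_i/(n^2s\log s)\to\infty$.
\end{enumerate}
Then $\Prob\big(\gamma_i\ge(1-\epsilon)\gamma^\star_{n,s,p}\big)\to1$ for every
$\epsilon>0$.
\end{enumerate}
\end{thm}

\begin{proof}
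(a) The minimum in Lemma \ref{lem:reduction} lies between the minimum over all
$\Sigma$ and the value at $\Sigma^{\cos}$. Apply \eqref{eq:fan} and
\eqref{eq:moment}.

(b) Consider the sets $\{x:\min_j|\eta_j^\top x|\ge r\}$. Each is an intersection
of $s$ unions of two half-spaces, so they form a class of VC dimension
$V=O(ns\log s)$ \cite{BEHW89}. For $m$ independent identically distributed points,
the expected largest deviation of the counts from their means over such a class is
$O(\sqrt{Vm})$ \cite[Thm.~8.3.23]{Vershynin18}.

Let $\Delta$ be the largest difference, over this class, between the empirical
measure of $(x_t)_{t\in I_i}$ and the law of one regressor. In case (i),
$\E\Delta=O(\sqrt{V/N_i})$. In case (ii), split $I_i$ into residue classes modulo
$n$. The regressors within each class are independent, and the Cauchy--Schwarz
inequality gives $\E\Delta=O(\sqrt{nV/N_i})$. In both cases $\E\Delta\to0$.

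Let $R=\chi_n$ in case (i) and $R=(\E\chi_n^p)^{1/p}$ in case (ii). Then $Rx_t$ is
standard Gaussian and $\E R^p=\E\chi_n^p$. Let $\tilde x$ be drawn from the
empirical measure. Conditionally on the data, all unit vectors $\eta_j$ satisfy
\[
\Prob\big(s\chi R\min_j|\eta_j^\top\tilde x|\ge\tau\big)\ge P_s(\tau)-\Delta .
\]
Hence, for every $T>0$,
\[
s^p\,\E\chi^p\,\E\chi_n^p\;\gamma_i^p\ge
\int_0^Tp\tau^{p-1}P_s(\tau)\,d\tau-T^p\Delta .
\]
Let $s\to\infty$ and then $T\to\infty$. The claim follows from \eqref{eq:tail},
\eqref{eq:fan2} and part (a).
\end{proof}

We have $C_2=\pi^2/6$ and $C_1=\pi^{3/2}/(4\sqrt2)$. Combining Theorem
\ref{thm:design} with Proposition \ref{prop:error} gives explicit bounds for the
two usual losses.

\begin{cor}
Let $p\in\{1,2\}$, and put
\[
K_2=\frac s\pi\sqrt{\frac{6n}{N_i}},\qquad
K_1=\frac{4\sqrt2}{\pi^{3/2}}\,\frac{s\,\E\chi_n}{N_i}.
\]
Under the assumptions of Theorem \ref{thm:design}(b), for every $\epsilon>0$, with
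probability tending to one,
\[
d_i(\hat A)\le(2+\epsilon)K_p\|v\|_p
\]
holds simultaneously for all true parameters, all noise sequences and all LSM
estimates. Conversely, for every $s\ge2$ and every experiment in which
$(x_t)_{t\in I_i}$ is admissible, there are true parameters, a noise and an LSM
estimate with $d_i(\hat A)=1\ge K_p\|v\|_p$.
\end{cor}

The converse can be realized with wrong modes spread evenly in angle, in a single
plane through the true one. Theorem \ref{thm:minima} says that, against isotropic
excitation and to leading order in $s$, no arrangement in a higher dimension is
more harmful.

\section{Conclusion}\label{sec:conclusion}
We have determined the smallest possible moments of the minimum modulus of $s$
correlated standard Gaussian variables, to leading order as $s\to\infty$. This
gives the asymptotically optimal informativity of an experiment for the LSM
estimator with exogenous regressors. It also gives the best achievable worst-case
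noise gain of that estimator, within an asymptotic factor of two.

Several questions remain. We have not proved that $\Sigma^{\cos}$ is an exact
minimizer for a fixed $s$. We have not removed the factor $\chi$ from
\eqref{eq:tail}, so the stochastic domination and the volumetric zone conjecture of
\cite{Kunisky26} are not established, even asymptotically. On the identification
side, Theorem \ref{thm:design}(b) covers neither regressors that contain past
outputs nor switching that reacts to the input.

\appendices

\section{Proof of Lemma \ref{lem:GB}}\label{app:GB}
By continuity, we may assume that $w$ consists of finitely many masses $w_j>0$ at
points $\eta_j$. Put
\[
f(\xi)=e^{\ii\mu^\top\xi-h_w(\xi)},\qquad
\phi_\mu(r)=\E f(r\xi),\qquad
T_\mu=c\sum_jw_j\,\E\big[f(\xi)\,\big|\,\eta_j^\top\xi=0\big].
\]
Both $\phi_\mu$ and $T_\mu$ are real, by the symmetry $\xi\mapsto-\xi$. We have
$\nabla f=\ii\zeta f$. The distributional Laplacian of $f$ is
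\[
-\zeta^\top\zeta\,f-2\sum_jw_j\,f\,\mathcal H^{d-1}|_{\eta_j^\perp}.
\]
Gaussian integration by parts therefore gives
\begin{equation}\label{eq:ibp}
\phi_\mu'(1)=\E[\xi^\top\nabla f]=-\E[\zeta^\top\zeta f]-T_\mu .
\end{equation}
Write $\mathcal I=\int\|\nabla h_w\|^2d\nu_w$. Applying \eqref{eq:ibp} for the
given $\mu$ and for $\mu=0$, we get
\begin{equation}\label{eq:Gformula}
\cG(\mu,w)=\phi_\mu(1)-\tfrac12\phi_\mu'(1)-\tfrac12T_\mu,\qquad
Z_w\,\mathcal I=\phi_0'(1)+T_0 .
\end{equation}

\emph{A Gaussian mixture.} For $a>0$, the L\'evy density
$k_a(\ell)=a(2\pi\ell^3)^{-1/2}e^{-a^2/(2\ell)}$ satisfies
$e^{-a|y|}=\int_0^\infty e^{-\ell y^2/2}k_a(\ell)\,d\ell$. For a positive vector
$\ell=(\ell_j)$ put
\[
C=\Big(I+\sum_j\ell_j\eta_j\eta_j^\top\Big)^{-1},\qquad X=\tfrac12\mu^\top C\mu,
\]
\[
Y=\sum_j\Big(1-\frac{w_j^2}{\ell_j}\Big),\qquad
S=c\sum_j\frac{w_j}{(\eta_j^\top C\eta_j)^{1/2}} .
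\]
Integrating in $\xi$ first gives
\begin{equation}\label{eq:mixture}
\phi_\mu(r)=\int(\det C)^{1/2}e^{-r^2X}\prod_jk_{rw_j}(\ell_j)\,d\ell .
\end{equation}
Let $\langle\cdot\rangle_\mu$ denote expectation under the probability density
proportional to this integrand at $r=1$. Differentiating in $r$ gives
$\phi_\mu'(1)=\phi_\mu(1)\langle Y-2X\rangle_\mu$. Gaussian conditioning gives
\[
\E\big[f\,\big|\,\eta_j^\top\xi=0\big]
=\int\frac{(\det C)^{1/2}}{(\eta_j^\top C\eta_j)^{1/2}}
\exp\Big(-X+\frac{(\eta_j^\top C\mu)^2}{2\,\eta_j^\top C\eta_j}\Big)
\prod_lk_{w_l}(\ell_l)\,d\ell .
\]
So $T_\mu\ge\phi_\mu(1)\langle S\rangle_\mu$, with equality at $\mu=0$. In
particular $S$ is integrable. So is $Y$, and $X$ is bounded. Now
\eqref{eq:Gformula} gives
\begin{equation}\label{eq:Gbound}
\cG(\mu,w)\le\phi_\mu(1)\Big(1+\langle X\rangle_\mu
-\tfrac12\langle Y+S\rangle_\mu\Big),\qquad
\langle Y+S\rangle_0=\mathcal I .
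\end{equation}

\emph{Removing $\mu$.} We use the FKG inequality in the form of \cite{KR80}. If a
positive smooth probability density on a product of intervals has a logarithm with
nonnegative mixed second derivatives, then coordinatewise nondecreasing functions
are nonnegatively correlated. The density of $\langle\cdot\rangle_0$ qualifies,
because for $j\ne l$
\[
\frac{\partial^2}{\partial\ell_j\partial\ell_l}\log(\det C)^{1/2}
=\tfrac12(\eta_j^\top C\eta_l)^2\ge0 .
\]
The matrix $C$ decreases in each $\ell_j$, so $e^{-X}$ and $Y+S$ are
nondecreasing. Hence
\[
\langle Y+S\rangle_\mu
=\frac{\langle(Y+S)e^{-X}\rangle_0}{\langle e^{-X}\rangle_0}\ge\mathcal I .
\]
Insert this in \eqref{eq:Gbound}, and use $1+a\le e^a$ and Jensen's inequality:
\[
\cG(\mu,w)\le\phi_\mu(1)\,\langle e^X\rangle_\mu\,e^{-\mathcal I/2}
=Z_w\,e^{-\mathcal I/2}=\cB(w).
\]
\hfill$\square$

\section{The approximation used in Lemma \ref{lem:global}}\label{app:smooth}
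Average the rotated copies of $\omega$ against smooth probability densities on
$SO(d)$ whose supports shrink to the identity. The resulting measures
$\omega^\epsilon$ have smooth densities and mass $\tau$. Let $w^\epsilon_x$ be
their local densities.

Fix a continuous function $\psi$ on $S^{d-1}$ and a closed ball $B$ centered at the
origin. Put $\Pi_\psi=\int\psi(\eta)\,\Pi(\cdot,d\eta)$ and
$w_x(\psi)=\int\psi\,dw_x$. The measure $w^\epsilon_x(\psi)\,dx$ is the average,
over the rotations $O$, of the image of $\Pi_{\psi\circ O}$ under $O$. Replacing
$\psi\circ O$ by $\psi$ changes it by $o(1)$ in total variation on $B$.

The averaged images of the absolutely continuous part of $\Pi_\psi$ converge in
$L^1(B)$ to $w_x(\psi)$. The singular part on $B$ is carried by a compact null set,
up to a total variation as small as we wish. The rotated images of that set lie in
neighborhoods whose volume tends to $0$. It follows that
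$w_x^\epsilon(\psi)\to w_x(\psi)$ in measure on $B$.

Apply this to a countable dense family of functions $\psi$ that contains $1$. Along
a subsequence, $w_x^\epsilon\to w_x$ weakly for almost every $x$. Since $\cB$ is
bounded and continuous, $\E\cB(w^\epsilon_G)\to\E\cB(w_G)$ along that subsequence.
So the inequality passes from $\omega^\epsilon$ to $\omega$.
\hfill$\square$

\section{Proof of Lemma \ref{lem:BD}}\label{app:BD}
For $\lambda\ge0$ and integers $j\ge1$, put $Q_j(\lambda)=\E(1-\lambda/\chi)_+^j$.
Direct integration gives
\begin{equation}\label{eq:Q}
\begin{aligned}
Q_1(\lambda)&=\Prob(\chi_1\ge\lambda)=e^{-\lambda^2/2}\,\E e^{-\lambda\chi_1},\\
Q_2(\lambda)&=\E(\chi_1-\lambda)_+^2=e^{-\lambda^2/2}\,\E e^{-\lambda\chi}.
\end{aligned}
\end{equation}
We first prove two auxiliary lemmas.

\begin{lem}\label{lem:scalar}
For $\lambda>0$, $j\ge1$ and $u\in(0,1)$,
\begin{align}
Q_{j+1}(\lambda)&\ge e^{-c\lambda}Q_j(\lambda),\label{eq:s1}\\
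\frac{c^2\lambda^2}u-\log(1-u)&\ge
\max\big\{2c\lambda,\,-\log Q_2(\lambda)\big\}.\label{eq:s2}
\end{align}
\end{lem}

\begin{proof}
Moments are log-convex, so it suffices to prove \eqref{eq:s1} for $j=1$. By
\eqref{eq:Q}, this case reads $\int_0^\infty e^{-\lambda x}D(x)\,dx\ge0$, where $D$
is the density of $\chi$ minus that of $\chi_1+c$. Both variables have mean $2c$.
Their second moments are $3$ and $1+6/\pi<3$ respectively.

The function $D$ is positive on $(0,c)$. For $x>c$ it has the sign of the concave
function $2\log x-cx+c^2/2$, which is negative at $c$, positive at $2$ and negative
at infinity. So $D$ has the sign pattern $+,-,+,-$.

Let $q$ be the quadratic that interpolates $e^{-\lambda x}$ at the three sign
changes. The third derivative of $e^{-\lambda x}$ is negative, so
$e^{-\lambda x}-q(x)$ has the same sign pattern as $D$. The second derivative is
positive, so $q$ has a positive leading coefficient. Thus
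$\int e^{-\lambda x}D\ge\int qD\ge0$, which proves \eqref{eq:s1}.

Let $b(\lambda)$ be the minimum over $u$ of the left hand side of \eqref{eq:s2}.
Since $-\log(1-u)\ge u$, we have $b\ge2c\lambda$. Also $b(0+)=0$. The minimizer
satisfies $u^2=c^2\lambda^2(1-u)$, and $\beta:=b'=2c^2\lambda/u$. Eliminating $u$
gives
\[
\lambda\beta=\frac\pi4\beta^2-2,\qquad\beta(0)=2c,\qquad
\beta'=\frac{\beta^2}{2+\pi\beta^2/4}.
\]
Put $\kappa=-(\log Q_2)'$. From \eqref{eq:Q}, $\kappa(0)=2c$,
$\kappa\le\lambda+2c$, and $Q_2''+\lambda Q_2'=2Q_2$. The last relation gives
$\kappa'=\kappa^2-\lambda\kappa-2$. Therefore
\[
(\beta-\kappa)'=(\beta+\kappa-\lambda)(\beta-\kappa)
+\beta^2\Big[\frac1{2+\pi\beta^2/4}-\Big(1-\frac\pi4\Big)\Big].
\]
The bracket equals $(\pi-3)/4>0$ at $\lambda=0$, decreases, and is eventually
negative. Hence the function
\[
(\beta-\kappa)(\lambda)\,
\exp\Big(-\int_0^\lambda\big(\beta(r)+\kappa(r)-r\big)\,dr\Big)
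\]
starts at $0$, increases, and then decreases. It is positive for large $\lambda$,
because $\beta\ge4\lambda/\pi$. So it is nonnegative everywhere. Integrating
$\beta\ge\kappa$ gives $b\ge-\log Q_2$.
\end{proof}

\begin{lem}\label{lem:subspace}
Let $w$ have total mass $W$. Let $V$ be a subspace of dimension $r\ge1$ with
$w(V\cap S^{d-1})=r\lambda>0$, and put $k=\min(r,2)$. Then
\[
\cB(w)\le Q_k(\lambda)\,e^{-c(W-k\lambda)} .
\]
\end{lem}

\begin{proof}
Approximate the parts of $w$ inside and outside $V$ separately, preserving their
masses. We may then assume that $w$ consists of finitely many masses $w_j$ at
points $\eta_j$. Let $J=\{j:\eta_j\in V\}$. Under $\nu_w$, let $p_j$ be the density
of $\eta_j^\top\xi$, and let $e_j$ be the mean of $|\eta_j^\top\xi|$.

Let $\mathcal K$ be the relative entropy of $\nu_w$ with respect to the standard
Gaussian law. Then $-\log Z_w=\mathcal K+\sum_jw_je_j$. The second identity in
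\eqref{eq:Gformula} reads $\mathcal I=\sum_jw_j(2p_j(0)-e_j)$. Hence
\begin{equation}\label{eq:logB}
-\log\cB(w)=\mathcal K+\sum_jw_j\Big(p_j(0)+\frac{e_j}2\Big).
\end{equation}
By the representation in Appendix \ref{app:GB}, $\nu_w$ is a mixture of centered
Gaussian laws. If $\varsigma$ is the random standard deviation of
$\eta_j^\top\xi$ in this mixture, then $p_j(0)=\frac c2\E\varsigma^{-1}$ and
$e_j=c\,\E\varsigma$. So
\begin{equation}\label{eq:each}
p_j(0)+\frac{e_j}2\ge\frac{c^2}{2e_j}+\frac{e_j}2\ge c .
\end{equation}
The indices outside $J$ thus contribute at least $c(W-r\lambda)$ to
\eqref{eq:logB}.

Let $p_V$ be the marginal density of $\nu_w$ on $V$. Its relative entropy
$\mathcal K_V$ with respect to the standard Gaussian law on $V$ is at most
$\mathcal K$. It remains to bound
\[
L=\mathcal K_V+\sum_{j\in J}w_j\Big(p_j(0)+\frac{e_j}2\Big).
\]
We can write
\[
p_V(y)=\psi(y)\exp\Big(-\frac{\|y\|^2}2-\sum_{j\in J}w_j|\eta_j^\top y|\Big).
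\]
The function $\psi$ is positive and even. It is log-concave, because marginals of
log-concave functions are log-concave \cite{Prekopa73}. Hence it is nonincreasing
along rays from the origin.

\emph{Case $r=1$.} For $j\in J$, all the $p_j$ equal $p_V$ and all the $e_j$ have a
common value $\bar e$. For almost every $y>0$ we have
$-p_V'(y)\ge(y+\lambda)p_V(y)$. Integration gives $2p_V(0)\ge\bar e+\lambda$. Let
$q$ be the probability density proportional to $e^{-y^2/2-\lambda|y|}$. By
\eqref{eq:Q},
\[
\mathcal K_V=\KL(p_V\|q)-\lambda\bar e-\frac{\lambda^2}2-\log Q_1(\lambda).
\]
Therefore
\[
L\ge-\log Q_1(\lambda)+\frac\lambda2\big(2p_V(0)-\bar e-\lambda\big)
\ge-\log Q_1(\lambda).
\]

\emph{Case $r\ge2$.} Put $u=r^{-1}\sum_{j\in J}w_je_j$ and
$\theta=r^{-1}\int\|y\|^2p_V$. Integration by parts gives
\[
r=-\int y^\top\nabla p_V(y)\,dy\ge r\theta+ru,
\]
so $0<\theta\le1-u<1$. The isotropic Gaussian law maximizes entropy for a given
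second moment. Hence
\[
\mathcal K_V\ge\frac r2(\theta-1-\log\theta)\ge\frac r2\big(-u-\log(1-u)\big).
\]
By \eqref{eq:each} and the Cauchy--Schwarz inequality, the sum over $J$ in $L$ is
at least $\frac r2(c^2\lambda^2/u+u)$. With \eqref{eq:s2}, this gives
\[
L\ge\frac r2\Big(\frac{c^2\lambda^2}u-\log(1-u)\Big)
\ge-\log Q_2(\lambda)+(r-2)c\lambda .
\]
In both cases, adding $c(W-r\lambda)$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:BD}]
Both sides equal $1$ if $w=0$, so let $w$ have mass $W>0$. Put
\[
\lambda=\max_{V\ne\{0\}}\frac{w(V\cap S^{d-1})}{\dim V}.
\]
The maximum exists by upper semicontinuity on the compact Grassmannians. Let it be
attained in dimension $r$, and put $k=\min(r,2)$. Write $W/\lambda=j+\alpha$, with
$j$ an integer and $0\le\alpha<1$. Then $j\ge r\ge k$, and $W\le d\lambda$.

We use the following theorem on radial isotropic position \cite{BLYZ15}, which for
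samples goes back to \cite{Tyler87}. If a measure $\tilde w$ on $S^{d-1}$ has mass
$d\tilde\lambda$, and $\tilde w(V\cap S^{d-1})<\tilde\lambda\dim V$ for all proper
nonzero subspaces $V$, then $A_M(\tilde w)=\tilde\lambda I$ for some $M\succ0$.

Given $\epsilon>0$, add to $w$ the multiple of the uniform measure that brings its
mass to $d(\lambda+\epsilon)$. The theorem applies to the sum, and provides $M$
with $A_M(w)\preceq(\lambda+\epsilon)I$. The trace of $A_M(w)$ is always $W$. Let
$\epsilon\to0$ along a sequence for which the eigenvalues converge. We obtain
numbers $\lambda_l\in[0,\lambda]$, with sum $W$, such that
\[
\cD(w/\chi)\ge\prod_{l=1}^d(1-\lambda_l/\chi)\qquad\text{whenever }\chi>\lambda .
\]
The logarithm of this product is concave in $(\lambda_l)$. It is therefore smallest
at a vertex of the constraint set, that is, at a permutation of
$(\lambda,\dots,\lambda,\alpha\lambda,0,\dots,0)$. Consequently, for all values of
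$\chi$,
\[
\cD(w/\chi)\ge(1-\alpha)(1-\lambda/\chi)_+^j+\alpha(1-\lambda/\chi)_+^{j+1}.
\]
Take expectations. The inequality of arithmetic and geometric means,
\eqref{eq:s1} and Lemma \ref{lem:subspace} give
\[
\E\,\cD(w/\chi)\ge Q_j(\lambda)^{1-\alpha}Q_{j+1}(\lambda)^{\alpha}
\ge Q_k(\lambda)\,e^{-c(W-k\lambda)}\ge\cB(w).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bako20}
L.~Bako.
\newblock Analysis of the least sum-of-minimums estimator for switched systems.
\newblock arXiv:2009.04213, 2020.

\bibitem{Bang51}
T.~Bang.
\newblock A solution of the ``plank problem''.
\newblock {\em Proceedings of the American Mathematical Society}, 2:990--993, 1951.

\bibitem{BEHW89}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth.
\newblock Learnability and the Vapnik--Chervonenkis dimension.
\newblock {\em Journal of the ACM}, 36:929--965, 1989.

\bibitem{BLYZ15}
K.~J. B\"or\"oczky, E.~Lutwak, D.~Yang, and G.~Zhang.
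\newblock Affine images of isotropic measures.
\newblock {\em Journal of Differential Geometry}, 99:407--442, 2015.

\bibitem{EG92}
L.~C. Evans and R.~F. Gariepy.
\newblock {\em Measure Theory and Fine Properties of Functions}.
\newblock CRC Press, 1992.

\bibitem{GLSW06}
Y.~Gordon, A.~E. Litvak, C.~Sch\"utt, and E.~Werner.
\newblock On the minimum of several random variables.
\newblock {\em Proceedings of the American Mathematical Society}, 134:3665--3675, 2006.

\bibitem{JP17}
Z.~Jiang and A.~Polyanskii.
\newblock Proof of L\'aszl\'o Fejes T\'oth's zone conjecture.
\newblock {\em Geometric and Functional Analysis}, 27:1367--1377, 2017.

\bibitem{KR80}
S.~Karlin and Y.~Rinott.
\newblock Classes of orderings of measures and related correlation inequalities.
I. Multivariate totally positive distributions.
\newblock {\em Journal of Multivariate Analysis}, 10:467--498, 1980.

\bibitem{Kunisky26}
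D.~Kunisky.
\newblock A revision of Litvak's conjecture on Gaussian minima and a volumetric
zone conjecture.
\newblock arXiv:2605.02023, 2026.

\bibitem{Lauer19}
F.~Lauer and G.~Bloch.
\newblock {\em Hybrid System Identification: Theory and Algorithms for Learning
Switching Models}.
\newblock Springer, 2019.

\bibitem{Litvak18}
A.~E. Litvak.
\newblock Around the simplex mean width conjecture.
\newblock In {\em Analytic Aspects of Convexity}, Springer INdAM Series 25, 2018.

\bibitem{Mu21}
B.~Mu, T.~Chen, C.~Cheng, and E.-W. Bai.
\newblock Identification of switched linear systems: Persistence of excitation and
numerical algorithms.
\newblock arXiv:2112.02802, 2021.

\bibitem{OM21}
O.~Ortega-Moreno.
\newblock An optimal plank theorem.
\newblock {\em Proceedings of the American Mathematical Society}, 149:1225--1237, 2021.

\bibitem{PM16}
N.~S. Pillai and X.-L. Meng.
\newblock An unexpected encounter with Cauchy and L\'evy.
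\newblock {\em Annals of Statistics}, 44:2089--2097, 2016.

\bibitem{Prekopa73}
A.~Pr\'ekopa.
\newblock On logarithmic concave measures and functions.
\newblock {\em Acta Scientiarum Mathematicarum (Szeged)}, 34:335--343, 1973.

\bibitem{Tyler87}
D.~E. Tyler.
\newblock A distribution-free $M$-estimator of multivariate scatter.
\newblock {\em Annals of Statistics}, 15:234--251, 1987.

\bibitem{Vershynin18}
R.~Vershynin.
\newblock {\em High-Dimensional Probability}.
\newblock Cambridge University Press, 2018.

\bibitem{Vidal08}
R.~Vidal.
\newblock Recursive identification of switched ARX systems.
\newblock {\em Automatica}, 44:2274--2287, 2008.

\end{thebibliography}

\end{document}
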